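\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{Sharp worst-case rates for the expansion of solutions of
Laplace-like equations into products of orbitals and geminals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a square integrable product of orbitals $\phi_i(x_i)$ and geminals $\phi_{ij}(x_j-x_i)$ in the positions of $N\geq3$ particles, and let $u$ solve $-\Delta u+\mu u=f$, $\mu>0$. We show that the $L_2$-distance of $u$ to the sums of $K$ arbitrary products of this kind is, in the worst case, $K^{-1/2}\|f\|/\mu$ up to a factor between $1/8$ and $1$. The almost exponential convergence known from tensor products is lost, but the independence of the dimension survives. For band-limited right-hand sides that satisfy the sector condition from Yserentant's measure concentration argument, the logarithm of the worst-case number of terms for a small relative error $\varepsilon$ has the exact order $N\ln(1+\ln(1/\varepsilon)/N)$. The lower bounds impose no restriction on the size or smoothness of the approximating factors. They rest on a theorem that allows us to treat the pair variables, for suitable data, as if they were independent. It also yields, for each $N\geq 3$, smooth one- and two-particle potentials whose ground state needs exponentially many products in $N$ at fixed accuracy.
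\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_N\in\R^3$ be the positions of $N$ particles, let $m=3N$ and $\mu>0$, and let $u\in H^2(\R^m)$ be the solution of
\begin{equation}\label{eq:pde}
-\Delta u+\mu u=f
\end{equation}
for a square integrable $f$. We write $\|\cdot\|$ for the $L_2$-norm and $|\cdot|$ for the euclidean norm. If $f$ is a product of orbitals $\phi_i(x_i)$, then $K$ such products approximate $u$ with an error of order $\exp(-c\sqrt K)\|f\|/\mu$, whatever the dimension. This follows from the approximation of $1/r$ by exponential sums \cite{BH} and is one of the foundations of tensor methods for high-dimensional problems \cite{DDGS}, \cite{Grasedyck}, \cite{Hackbusch}. Interacting particles call for the larger class of functions
\begin{equation}\label{eq:pair}
f(x)=\prod_i\phi_i(x_i)\prod_{i<j}\phi_{ij}(x_j-x_i),
\end{equation}
the products of orbitals and geminals, known in physics as Jastrow functions. We call them \emph{pair products} and denote by $\sigma_K(u)$ the $L_2$-distance of $u$ to the sums of $K$ pair products with arbitrary complex-valued, Borel measurable factors.

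Yserentant asked how well the solution inherits the structure \eqref{eq:pair}, and this question is the motive behind his papers \cite{Y20}, \cite{Y22}, and \cite{Y24}. He writes $f(x)=F(Tx)$, where $T$ maps $x$ to the list of all positions and their differences and $F$ is a tensor product. Then $u(x)=U(Tx)$ with
\begin{equation}\label{eq:lift}
\widehat U(\omega)=\frac{\widehat F(\omega)}{\mu+|T^t\omega|^2}.
\end{equation}
By the concentration effect studied in \cite{Y22}, $|T^t\omega|$ is comparable with $|\omega|$ for all directions outside a set of exponentially small measure. If $\widehat F$ avoids the exceptional directions, a structure preserving iteration converges geometrically. Every step multiplies the number of terms, however, and how far the iterates can be compressed was left open in \cite[sect.~5]{Y20}. We know of no earlier rate for $\sigma_K(u)$ that holds for all pair products $f$, and of no lower bound.

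We determine the worst-case behavior of $\sigma_K(u)$. For all $N\geq3$ and all $K\geq 1$,
\begin{equation}\label{eq:main1}
\frac1{8\sqrt K}\;\leq\;\sup_f\frac{\mu\,\sigma_K(u)}{\|f\|}\;\leq\;\frac1{\sqrt K},
\end{equation}
where $f$ runs through the nonzero pair products in $L_2$ (Theorems~\ref{thm:upper} and~\ref{thm:fixed}). The upper bound persists when nonnegative, locally integrable one- and two-particle potentials are added to the operator. The lower bound is caused by the kernel of $T^t$.

One might hope that the fast convergence returns once the exceptional directions are excluded. Uniformly in the dimension, it does not. Fix $0<\rho\leq1$ and admit only rapidly decreasing factors for which
\begin{equation}\label{eq:sector}
|T^t\omega|^2\leq\mu,\qquad \big|\,|T^t\omega|^2-2|\omega|^2\big|\leq\rho\,|\omega|^2
\end{equation}
holds on the support of $\widehat F$. The mean value of $|T^t\omega|^2$ on the unit sphere is $2N/(N+1)$, so that for large $N$ the second condition selects just the typical directions. Let $K(\varepsilon,N)$ be the smallest number of terms that guarantees the relative error $\varepsilon$ for all these data. Then
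\begin{equation}\label{eq:main2}
\ln K(\varepsilon,N)\asymp N\ln\Big(1+\frac{\ln(1/\varepsilon)}N\Big)
\end{equation}
for $N\geq3$ and $\varepsilon\leq\varepsilon_0$, where $\varepsilon_0$ and the constants in both directions depend only on $\rho$. Moreover, $K(\varepsilon,N)=\varepsilon^{-2+o(1)}$ as $\varepsilon$ and $\ln(1/\varepsilon)/N$ tend to zero (Theorem~\ref{thm:high}). In particular, no bound polynomial in $N$ and $\ln(1/\varepsilon)$ exists. For $N\geq60$ the same laws govern the ranks in every hierarchical tensor format whose dimension tree is fixed in advance (Theorem~\ref{thm:tree}). For eigenfunctions, even the independence of the dimension fails. For suitable smooth potentials depending on $N$, the ground state needs exponentially many pair products at fixed accuracy (Theorem~\ref{thm:ground}).

The upper bounds use known tools. The one in \eqref{eq:main1} combines the Feynman--Kac formula with Maurey's sampling argument \cite{Pisier}, \cite{Barron}, much as in the construction of neural network approximations in \cite{GHJW}. The main work lies in the lower bounds. For tensor formats one would examine singular values across a splitting of the variables; see \cite{KU} for estimates of these in operator equations. But a single pair product can have infinite rank across every splitting of the particles. In contrast to Gaussian states, for which strong lower bounds are known \cite{WWLL}, pair products also do not form a finite-dimensional family, and the terms of a sum may be huge and cancel each other. We show in Theorems~\ref{thm:decouple} and~\ref{thm:transfer} that lower bounds for the tensor approximation of the symbol in \eqref{eq:lift} nevertheless carry over to $u$ if the factors of $f$ are suitably modulated. Transferring lower bounds by composition with a quasirandom function is an idea from communication complexity; see, for example, \cite{Sherstov}. Our proof uses the box norm \cite{Gowers} and the regularity of relations of bounded Vapnik--Chervonenkis dimension \cite{LS}. A qualitative relative in model theory is the composition lemma of Chernikov and Hempel \cite{CH}.

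All our lower bounds concern the worst case. The examples extend over regions that are very large compared with their wavelength. Nothing is claimed for Gaussian data or for Coulomb wavefunctions, whose special structure can be exploited \cite{SY}. For $N=2$ we only enclose the exponent in \eqref{eq:main1} between $1/2$ and $1$.

\section{Representations as mean values and upper estimates}

Orbitals and geminals can be treated alike. Set $x_0=0$, let $E$ be the set of the edges $e=(i,j)$, $0\leq i<j\leq N$, of the complete graph on $\{0,\ldots,N\}$, and let $(Tx)_e=x_j-x_i$. The pair products are then the functions $\prod_e\phi_e((Tx)_e)$. In this section we admit a potential
\begin{equation}\label{eq:pot}
V(x)=\sum_{e\in E}V_e((Tx)_e)
\end{equation}
with nonnegative, locally integrable Borel functions $V_e$, and define $H=-\Delta+V+\mu$ by its quadratic form.

\begin{theorem}\label{thm:upper}
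Let $f\in L_2$ be a pair product and let $Hu=f$. Then, for all $K\geq1$ and $\tau>0$,
\begin{equation}\label{eq:upper}
\sigma_K(u)\leq\frac{\|f\|}{\mu\sqrt K},\qquad
\sigma_K(u)\leq\frac{\tau\|f\|}{\sqrt K}+\|\ee^{-\tau H}u\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $X_t$ be the Brownian motion with generator $\Delta$ that starts at the origin. The Feynman--Kac formula \cite[Thm.~6.2]{Simon} states that $\ee^{-tH}f=\ee^{-\mu t}\,\E w_t$, where
\[
w_t(x)=\exp\Big(-\int_0^tV(x+X_s)\dd s\Big)f(x+X_t).
\]
For every path, $w_t$ is a pair product, with the factors
\[
y\mapsto\exp\Big(-\int_0^tV_e\big(y+(TX_s)_e\big)\dd s\Big)\,\phi_e\big(y+(TX_t)_e\big),
\]
and $\|w_t\|\leq\|f\|$. Set $a=(1-\ee^{-\mu\tau})/\mu$ and draw $t$, independently of the path, from $[0,\tau]$ with density $\ee^{-\mu t}/a$. The resulting random function $w$ satisfies
\[
a\,\E w=\int_0^\tau\ee^{-tH}f\dd t=u-\ee^{-\tau H}u.
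\]
The mean of $K$ independent copies of $w$ has an expected squared distance of at most $\|f\|^2/K$ from $\E w$, and some realization is at least as close. Since $a\leq\tau$, the second estimate follows. The choice $\tau=\infty$ gives the first.
\end{proof}

The second estimate controls the relative error. If the spectral measure of $f$ lies in an interval $[\Lambda,\kappa\Lambda]$, $\Lambda>0$, the choice $\tau=\ln K/(2\Lambda)$ bounds it by $(1+\frac\kappa2\ln K)/\sqrt K$, independently of $\Lambda$.

Until section~\ref{sec:ground}, let $V=0$. The approximations are then sums of translates of $f$. For band-limited data, translates can also be combined in another way.

\begin{lemma}\label{lem:band}
Let $f\in L_2$ be a pair product whose Fourier transform vanishes for $|\xi|^2>\mu$. For $k\geq1$ and $K=\binom{m+2k}m$, then $\sigma_K(u)\leq3^{-k}\|u\|$.
\end{lemma}

\begin{proof}
Let $r(t)=((1-2t)/3)^k$. As $r(-1)=1$, the function $p(t)=(1-r(t))/(1+t)$ is a polynomial of degree $k-1$. For $v=\mu^{-1}p(-\Delta/\mu)f$ we have $\widehat u-\widehat v=r(|\xi|^2/\mu)\,\widehat u$, and hence $\|u-v\|\leq3^{-k}\|u\|$. Replace the derivatives in $v$ by forward difference quotients of step size $h$. This gives linear combinations of the $K$ translates $f(x+h\alpha)$, with multi-indices $\alpha$ of order at most $2k$, that tend to $v$ in $L_2$ as $h$ goes to zero.
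\end{proof}

\section{The decoupling of the pair variables}

It costs nothing to admit more general combinations than sums of products. A \emph{core} of size $K$ is a complex array $C(k)$ with indices $k=(k_e)_{e\in E}$, $1\leq k_e\leq K$. It assigns to a family $\psi$ of vectors $\psi_e\in\C^K$ the number
\[
C[\psi]=\sum_kC(k)\prod_{e\in E}\psi_{e,k_e}.
\]
Sums of $K$ products belong to the \emph{diagonal core}, which is one if all $k_e$ are equal and zero otherwise.

Let $\Omega$ be the product of nonempty finite sets $\Omega_e$, $e\in E$, and let $G:\Omega\to\C$ be a tensor, with $\ell_2$-norm $\|G\|$. We denote by $d_C(G)$ its distance to the tensors $\omega\mapsto C[(\psi_e(\omega_e))_e]$, with arbitrary maps $\psi_e:\Omega_e\to\C^K$. A splitting of $E$ into two nonempty parts turns cores and tensors into matrices. If $C$ becomes a matrix of rank at most $K$, as the diagonal core always does, the same is true for all these tensors. By the Eckart--Young theorem,
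\begin{equation}\label{eq:EY}
d_C(G)^2\geq\sum_{j>K}s_j^2
\end{equation}
then holds, where $s_1\geq s_2\geq\cdots$ are the singular values of $G$ for this splitting.

The indices $\omega_e$ vary independently of each other. The pairs $z_e=(z_i,z_j)$ formed from variables $z_0,\ldots,z_N$ do not. To bridge this difference we use the box norm of a bounded measurable function $h$ on the product of two probability spaces, given by
\[
\|h\|_\square^4=\E\,h(x,y)\,\overline{h(x',y)}\;\overline{h(x,y')}\,h(x',y')
\]
with independent $x,x',y,y'$. It is the Schatten $4$-norm of the integral operator with kernel $h$ and lies between the operator norm and the Hilbert--Schmidt norm. Therefore
\begin{equation}\label{eq:box}
|\E\,h(x,y)p(x)q(y)|\leq\|h\|_\square\leq(\E|h|^2)^{1/2}\quad\text{if }|p|,|q|\leq1.
\end{equation}
Factors $p(x)q(y)$ of modulus one do not change it.

Two classical facts are needed. The sets on which the functions from a real vector space of dimension $r$ are positive form a family of Vapnik--Chervonenkis dimension at most $r$ \cite[Thm.~7.2]{Dudley}. A family of that dimension in a finite probability space contains at most $\ee(r+1)(2\ee/\delta)^r$ sets whose mutual symmetric differences have measure greater than $\delta$, for $0<\delta\leq 1$ \cite{Haussler}.

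\begin{lemma}\label{lem:quot}
For every $D\geq1$ and $\eta>0$ there is a constant $A$ with the following property. Let $X$ and $Y$ be finite sets with the uniform distribution, and let $P$, $R$, and $h$ be complex matrices indexed by $X\times Y$. If $P$ and $R$ have rank at most $D$ and if, entry by entry, $R>0$, $|P|\leq R$, and $|h|\leq1$, then
\[
\Big|\E\,h(x,y)\frac{P(x,y)}{R(x,y)}\Big|\leq\eta+A\,\|h\|_\square^4.
\]
\end{lemma}

\begin{proof}
Let $S$ be a real matrix of rank at most $3D$. Among the sets $\{y\,|\,S(x,y)>0\}$, choose a maximal subfamily with mutual symmetric differences of measure greater than $\eta/8$. It has at most $n_0=n_0(D,\eta)$ members. Assign to every $x$ a nearest member. This shows that the characteristic function of $\{S>0\}$ differs in the mean by at most $\eta/8$ from a sum of $n_0$ characteristic functions of product sets. By \eqref{eq:box},
\[
|\E\,h\,\mathbf 1\{S>0\}|\leq\eta/8+n_0\|h\|_\square.
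\]
The entrywise quotient has the representation
\[
\frac PR=\sum_{\nu=0}^3\ii^\nu\int_0^1\mathbf 1\big\{\mathrm{Re}(\ii^{-\nu}P)-tR>0\big\}\dd t,
\]
in which all the matrices in braces have rank at most $3D$. The expression to be estimated is thus at most $\eta/2+4n_0\|h\|_\square$. Choose $A$ such that $4n_0t\leq\eta/2+At^4$ for all $t\geq0$.
\end{proof}

Now let $z_0,\ldots,z_N$ be independent random variables in probability spaces $Z_0,\ldots,Z_N$. For $e\in E$ and $\alpha\in\Omega_e$, let $b_{e,\alpha}(z_e)$ be a measurable function of modulus one, and set
\begin{equation}\label{eq:defect}
\Theta=\sum_{e\in E}\Theta_e,\qquad
\Theta_e=\sum_{\alpha\neq\beta}\big\|b_{e,\alpha}\overline{b_{e,\beta}}\big\|_\square^4.
\end{equation}

\begin{theorem}\label{thm:decouple}
For every $\eta>0$ there is a constant $A$, depending only on $\eta$, $N$, $K$, and the cardinalities of the $\Omega_e$, such that
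\begin{equation}\label{eq:decouple}
\E\,\Big|\sum_{\omega\in\Omega}G(\omega)\prod_{e}b_{e,\omega_e}(z_e)-C\big[(\psi_e(z_e))_e\big]\Big|^2
\geq d_C(G)^2-(\eta+A\,\Theta)\|G\|^2
\end{equation}
for all tensors $G$, all cores $C$ of size $K$, and all measurable $\psi_e:Z_i\times Z_j\to\C^K$, $e=(i,j)$.
\end{theorem}

\begin{proof}
By homogeneity we can assume $\|G\|=1$. At first let all $Z_i$ be finite sets with the uniform distribution. We release the edges one at a time. For $S\subseteq E$, split $\omega=(\omega_S,\omega')$ into the components inside and outside of $S$ and set
\[
w_S(z,\omega')=\sum_{\omega_S}G(\omega_S,\omega')\prod_{e\in S}b_{e,\omega_e}(z_e),\qquad
\err_S=\inf_\psi\,\E\sum_{\omega'}\big|w_S(z,\omega')-C[\psi]\big|^2.
\]
In the infimum, $\psi_e$ is a function of $z_e$ if $e\in S$, and of $z_e$ and $\omega_e$ otherwise. We show by induction on the size of $S$ that for every $\eta>0$ there is a constant $A$ of the stated kind with
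\begin{equation}\label{eq:ind}
\err_S\geq d_C(G)^2-\eta-A\,\Theta.
\end{equation}
If $S$ is empty, the sum over $\omega'$ is at least $d_C(G)^2$ for every single $z$. Otherwise choose an edge $e=(i,j)$ in $S$ and let $S'=S\setminus\{e\}$.

\emph{Step 1.} Assume that all sets $Z_l$ with $l\neq i,j$ have $\ell$ elements. We claim that
\begin{equation}\label{eq:step}
\err_S\geq\err_{S'}-\eta-A_1\Theta_e,
\end{equation}
where $A_1$ may also depend on $\ell$, but not on the size of $Z_i$ and $Z_j$.

Fix $\psi$ and write $x=z_i$, $y=z_j$. The other $z_l$ and $\omega'$ together take $L\leq\ell^{N-1}|\Omega|$ values. We regard functions of them as vectors in $\C^L$, with the standard inner product divided by $\ell^{N-1}$. Since $C[\psi]$ is linear in $\psi_e$,
\[
w_S=\sum_{\alpha\in\Omega_e}b_{e,\alpha}(x,y)\,g_\alpha(x,y),\qquad C[\psi]=B(x,y)\,\psi_e(x,y).
\]
Here $g_\alpha\in\C^L$ is the function $w_{S'}$ at $\omega_e=\alpha$, and the $(L\times K)$-matrix $B$ is formed from $C$ and the other factors. By the Cauchy--Schwarz inequality, $\|g_\alpha\|^2\leq|\Omega|$. With the orthogonal projection $Q(x,y)$ onto the complement of the range of $B(x,y)$,
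\begin{equation}\label{eq:proj}
\|w_S-B\psi_e\|^2\geq\|Qw_S\|^2
=\sum_\alpha\|Qg_\alpha\|^2+\sum_{\alpha\neq\beta}b_{e,\alpha}\overline{b_{e,\beta}}\,\langle Qg_\alpha,g_\beta\rangle.
\end{equation}
The first sum is the squared error obtained when $\psi_e$ is chosen optimally for each $x$, $y$, and $\alpha$. Its mean is therefore at least $\err_{S'}$.

To estimate the second sum, observe that no edge other than $e$ contains both $i$ and $j$. Every entry of $g_\alpha$ and $B$, and its complex conjugate, is therefore a sum of at most $|\Omega|+K^{|E|}$ products $p(x)q(y)$. For $\kappa>0$ let $Q_\kappa=(I+\kappa BB^*)^{-1}$. By Cramer's rule,
\[
\langle Q_\kappa g_\alpha,g_\beta\rangle=\frac{P(x,y)}{R(x,y)},\qquad R=\det(I+\kappa BB^*)>0,
\]
where $P$ and $R$ are polynomials of degree at most $2L$ in these entries and their conjugates. As matrices indexed by $x$ and $y$, they thus have a rank that is bounded in terms of $\ell$, $N$, $K$, and $|\Omega|$, independently of $\kappa$. As $0\leq Q_\kappa\leq I$, the quotient is at most $|\Omega|$ in modulus. Apply Lemma~\ref{lem:quot} to $P/|\Omega|$ and $R$, with $\eta/|\Omega|^3$ in place of $\eta$, and let $\kappa$ go to infinity, so that $Q_\kappa$ tends to $Q$. The mean of the second sum in \eqref{eq:proj} is then seen to be at most $\eta+A_1\Theta_e$ in modulus. This proves \eqref{eq:step}.

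\emph{Step 2.} Let the finite sets now have any size. For each $l\neq i,j$ draw, independently, $\ell$ random points from $Z_l$. Replace $Z_l$ by the set $\{1,\ldots,\ell\}$ of their labels and evaluate all functions at the drawn points. A star marks the quantities for this random problem. For fixed $\psi$, the expected value of the new squared error is the old one, so that $\err_S\geq\E\,\err_S^*$.

In the fourfold mean that defines the fourth power of a starred box norm, the terms with a repeated label in a sampled variable make up a fraction of at most $2/\ell$ and have modulus one. The mean of the other terms has the fourth power of the original box norm as its expected value. With $J=\sum_{e'}|\Omega_{e'}|^2$, therefore
\begin{equation}\label{eq:sample}
\E\,\Theta^*\leq\Theta+2J/\ell.
\end{equation}
The essential point is that $\Theta_e^*=\Theta_e$, because $Z_i$ and $Z_j$ have not been touched. Let $A_0$ be the constant in \eqref{eq:ind} for $S'$ and $\eta$. Choose $\ell\geq\max(2,2JA_0/\eta)$, and after that $A_1$ according to Step~1. Then
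\[
\err_S\geq\E\,\err_{S'}^*-\eta-A_1\Theta_e\geq d_C(G)^2-3\eta-(A_0+A_1)\Theta.
\]
As $\eta$ was arbitrary, the induction is complete. The case $S=E$ is \eqref{eq:decouple} for finite sets.

\emph{Step 3.} For general probability spaces, draw $\ell$ points from every $Z_l$, apply the finite case, and take expected values. By the argument that led to \eqref{eq:sample}, this gives \eqref{eq:decouple} with $\Theta+2J/\ell$ in place of $\Theta$. Let $\ell$ go to infinity.
\end{proof}

Functions of small box norm that depend only on the difference of their arguments are easy to write down.

\begin{lemma}\label{lem:chirp}
With respect to the standard normal distribution on $\R^d$ in both variables, the function $h(x,y)=\exp(\ii\beta|x-y|^2)$, $\beta\in\R$, satisfies $\|h\|_\square^4=(1+16\beta^2)^{-d/2}$.
\end{lemma}

\begin{proof}
The vectors $x-x'$ and $y-y'$ are independent and normally distributed with covariance $2I$. Hence
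\[
\|h\|_\square^4=\E\exp\big(-2\ii\beta\,(x-x')\cdot(y-y')\big)=\E\exp\big(-4\beta^2|x-x'|^2\big)=(1+16\beta^2)^{-d/2}.\qedhere
\]
\end{proof}

\section{From the symbol to the solution and the rate in fixed dimension}

From now on the $\Omega_e$ are sets of frequencies, nonempty finite subsets of $\R^3$ with $\Omega_e=-\Omega_e$, and
\begin{equation}\label{eq:G}
G(\omega)=\frac{g(T^t\omega)}{|\Omega|^{1/2}},\qquad g(\xi)=\frac\mu{\mu+|\xi|^2},
\end{equation}
is the symbol from \eqref{eq:lift}, restricted to their product and scaled so that $\|G\|\leq1$. A function on $\R^m$ is \emph{of type} $C$ if it has the form $C[(\psi_e((Tx)_e))_e]$ with Borel functions $\psi_e:\R^3\to\C^K$.

\begin{theorem}\label{thm:transfer}
For every $K\geq 1$ and $\eta>0$ there is a pair product $f$ with $\|f\|=1$ such that the solution of \eqref{eq:pde} satisfies
\begin{equation}\label{eq:transfer}
\|\mu u-v\|\geq d_C(G)-\eta
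\end{equation}
for all cores $C$ of size $K$ and all $v$ of type $C$. The factors $\phi_e$ of $f$ are real-valued and rapidly decreasing, and $\widehat\phi_e$ vanishes outside the $\eta$-neighborhood of $\Omega_e$.
\end{theorem}

\begin{proof}
Let $z_0,\ldots,z_N$ be independent standard normal vectors in $\R^3$, and let $X\in\R^m$ have the parts $z_j-z_0$. Then $(TX)_e=z_j-z_i$ for all edges. In each space direction, $X$ has the covariance matrix $I+\mathbf 1\mathbf 1^t$, with inverse $I-\mathbf 1\mathbf 1^t/(N+1)$. Because
\[
|Tx|^2=(N+1)|x|^2-|x_1+\cdots+x_N|^2,
\]
an identity also used in \cite[sect.~2]{Y22}, the density of $X$ is the square of the pair product
\[
W(x)=c_N\prod_e\exp\Big(-\frac{|(Tx)_e|^2}{4(N+1)}\Big).
\]
Choose $\zeta\in\R^3$ such that $\alpha\mapsto\zeta\cdot\alpha$ is injective on each $\Omega_e$. With parameters $\beta,\lambda>0$, set
\[
a_\alpha(y)=\exp\Big(-\frac{|y|^2}{4(N+1)}+\ii\beta\,(\zeta\cdot\alpha)|y|^2\Big),\qquad
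A_\omega(x)=c_N\prod_ea_{\omega_e}((Tx)_e),
\]
\[
f_\lambda(x)=\frac{\lambda^{-m/2}}{|\Omega|^{1/2}}\sum_{\omega\in\Omega}A_\omega(x/\lambda)\,\ee^{\ii\omega\cdot Tx},\qquad
w_\lambda(x)=\lambda^{-m/2}\sum_{\omega\in\Omega}G(\omega)A_\omega(x/\lambda)\,\ee^{\ii\omega\cdot Tx}.
\]
Up to a constant, $f_\lambda$ is the pair product with the factors
\begin{equation}\label{eq:factors}
\phi_e(y)=\sum_{\alpha\in\Omega_e}a_\alpha(y/\lambda)\,\ee^{\ii\alpha\cdot y}.
\end{equation}
For $v$ of type $C$, the substitution $x=\lambda X$ gives
\[
\|w_\lambda-v\|^2=\E\,\Big|\sum_\omega G(\omega)\prod_eb_{e,\omega_e}(z_e)-\lambda^{m/2}\,\frac{v(\lambda X)}{W(X)}\Big|^2,
\]
where
\[
b_{e,\alpha}(z_i,z_j)=\exp\big(\ii\beta\,(\zeta\cdot\alpha)|z_j-z_i|^2+\ii\lambda\,\alpha\cdot(z_j-z_i)\big).
\]
Since $W$ is a pair product without zeros, the subtracted term has the form required in Theorem~\ref{thm:decouple}. The phases containing $\lambda$ split into factors depending on $z_i$ and on $z_j$ alone and do not affect the box norms. By Lemma~\ref{lem:chirp}, the quantity \eqref{eq:defect} is thus independent of $\lambda$ and tends to zero as $\beta$ goes to infinity. The same substitution yields
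\[
\big|\,\|f_\lambda\|^2-1\big|\leq\frac1{|\Omega|}\sum_{\omega\neq\omega'}\Big|\E\prod_eb_{e,\omega_e}\overline{b_{e,\omega_e'}}\Big|\leq|\Omega|\,\Theta^{1/4}.
\]
For the last step, pick an edge $(i,j)$ on which $\omega$ and $\omega'$ differ, fix the other variables, and apply \eqref{eq:box}. Given $\delta>0$, Theorem~\ref{thm:decouple} therefore allows us to fix $\beta$ such that
\begin{equation}\label{eq:uniform}
\|w_\lambda-v\|\geq d_C(G)-\delta,\qquad\big|\,\|f_\lambda\|-1\big|\leq\delta
\end{equation}
for all $\lambda$, all cores $C$ of size $K$, and all $v$ of type $C$.

Next multiply the Fourier transforms of the $a_\alpha$ by $\chi(\cdot/R)$, where $\chi$ is a real, even, smooth cutoff function that is one near the origin. As $R$ goes to infinity, the modified $a_\alpha$ converge to the original ones uniformly and in $L_2$. The modified $A_\omega$ then converge in $L_2(\R^m)$, as one sees using the $L_2$-norm for the orbitals and the maximum norm for the geminals. For a fixed large $R$, the modified functions, for which we keep the notation, thus satisfy \eqref{eq:uniform} with $2\delta$ in place of $\delta$, still for all $\lambda$.

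Finally, Plancherel's theorem gives
\[
\|\mu(\mu-\Delta)^{-1}f_\lambda-w_\lambda\|\leq\sum_\omega\Big(\int\big|g(T^t\omega+\xi/\lambda)-g(T^t\omega)\big|^2\,|\widehat A_\omega(\xi)|^2\dd\xi\Big)^{1/2}.
\]
By dominated convergence, this tends to zero as $\lambda$ goes to infinity. At the same time the supports of the Fourier transforms of the factors \eqref{eq:factors} shrink to the sets $\Omega_e$. These factors are real-valued because $a_{-\alpha}=\overline{a_\alpha}$. As $d_C(G)\leq1$, the function $f=f_\lambda/\|f_\lambda\|$ has all required properties for small $\delta$ and large $\lambda$.
\end{proof}

Lower bounds for $\sigma_K(u)$ have thereby become a matter of linear algebra. We first choose frequencies for which the kernel of $T^t$ dominates.

\begin{theorem}\label{thm:fixed}
For all $N\geq3$ and $K\geq1$ there is a pair product $f$ with real-valued, rapidly decreasing factors for which
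\begin{equation}\label{eq:fixed}
\sigma_K(u)>\frac{\|f\|}{8\mu\sqrt K}.
\end{equation}
\end{theorem}

\begin{proof}
Let $q=2s+1$ be odd. For the six edges between the vertices $0,1,2,3$, let $\Omega_e$ consist of the vectors $(Rk_e,0,0)$ with integers $|k_e|\leq s$. For the other edges let $\Omega_e=\{0\}$. As $R$ goes to infinity, \eqref{eq:G} tends to $q^{-3}$ times the characteristic function of the solutions of $T^t\omega=0$, that is, of
\[
k_{01}=k_{12}+k_{13},\qquad k_{02}=k_{23}-k_{12},\qquad k_{03}=-k_{13}-k_{23}.
\]
Take $(k_{01},k_{12},k_{23})$ as row index and $(k_{02},k_{03},k_{13})$ as column index. The two groups of edges are spanning trees, and through the three equations either index determines the other. Every row and every column of the limit matrix thus has at most one nonzero entry, and each solution contributes a singular value $q^{-3}$.

The six bounds $|k_e|\leq s$ say that the integers $0$, $k_{12}$, $-k_{13}$, and $k_{23}$ differ from each other by at most $s$. Subtracting their minimum, one identifies the solutions with the quadruples in $\{0,\ldots,s\}^4$ that contain a zero. Their number is $(s+1)^4-s^4=(q^3+q)/2$. In the limit, the right-hand side of \eqref{eq:EY} is therefore at least
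\[
\frac{q^3/2-K}{q^6}=\frac tK\Big(\frac12-t\Big),\qquad t=\frac K{q^3}.
\]
Let $q\geq3$ be the largest odd number with $q^3\leq27K$. Since $q+2\leq5q/3$, we have $1/27\leq t\leq125/729$, and hence $t(1/2-t)\geq25/1458>1/64$. Theorem~\ref{thm:transfer}, with large $R$ and small $\eta$, gives the assertion.
\end{proof}

This completes the proof of \eqref{eq:main1}. For $N=2$, the same construction on three edges leads to the equations $k_{01}=k_{12}=-k_{02}$ and to $q$ singular values $q^{-3/2}$. With $q=2K+1$ one obtains an $f$ with $\sigma_K(u)>\|f\|/(5\mu K)$. A single geminal thus already rules out a uniform rate that is faster than algebraic.

The right-hand side in Theorem~\ref{thm:fixed} depends on $K$. At the price of a logarithm this can be avoided.

\begin{corollary}
For every $N\geq3$ there are a pair product $f\in L_2$ with smooth factors and a constant $c>0$ such that $\sigma_K(u)\geq c/(\sqrt K\ln(K+1))$ for all $K\geq1$.
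\end{corollary}

\begin{proof}
For $\nu\geq1$ let $f_\nu$ have norm one and satisfy \eqref{eq:fixed} with $K=2^\nu$. As the inequality is strict, we can assume that its factors are smooth and have compact support. Translate $f_\nu$ by the vector with the parts $(iR_\nu,0,0)$, $i=1,\ldots,N$, keep its name, and let $u_\nu$ be the corresponding solution.

Add the factors of the functions $f_\nu/\nu$ edge by edge and let $f$ be the pair product of these sums. Every mixed term in its expansion contains three edges $(0,i)$, $(0,j)$, $(i,j)$ whose indices $\nu_1,\nu_2,\nu_3$ are not all equal. It vanishes unless $|jR_{\nu_2}-iR_{\nu_1}-(j-i)R_{\nu_3}|$ is at most the sum of the three support radii. The largest of the $R_\nu$ in this expression has a nonzero integer coefficient. If the $R_\nu$ grow fast enough, therefore $f=\sum_\nu f_\nu/\nu$, with disjoint supports, and $f\in L_2$.

Set $\delta_\nu=4^{-\nu}/(48\mu)$. Let $Q_\nu$ be a cube with axis-parallel edges, moving along with $f_\nu$, outside of which $u_\nu$ has norm at most $\delta_\nu$. Choose $R_\nu$ also so large that $Q_\nu$ does not meet the earlier cubes and that the norms of the earlier solutions on $Q_\nu$ sum to at most $\delta_\nu$. Then $\|\mathbf 1_{Q_\nu}u-u_\nu/\nu\|\leq3\delta_\nu$. Multiplication by $\mathbf 1_{Q_\nu}$ preserves pair products, so that
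\[
\sigma_{2^\nu}(u)\geq\frac{\sigma_{2^\nu}(u_\nu)}\nu-3\delta_\nu\geq\frac{2^{-\nu/2}}{16\mu\nu}.
\]
As $\sigma_K(u)$ is nonincreasing in $K$, the assertion follows.
\end{proof}

\section{On the number of terms in high space dimensions}

We now keep the data away from the kernel of $T^t$. For $0<\rho\leq1$, let $\F_N(\rho)$ consist of the pair products $f(x)=F(Tx)$, $F(y)=\prod_e\phi_e(y_e)$, with real-valued, rapidly decreasing factors for which \eqref{eq:sector} holds on the support of $\widehat F$. These data are ideal for the approach of \cite{Y20}, \cite{Y22}, and \cite{Y24}: the iteration preconditioned with the symbol $1/(\mu+2|\omega|^2)$ reduces the error in each step at least by the factor $\rho/2$. The Fourier transform of $f$ vanishes for $|\xi|^2>\mu$, and therefore
\begin{equation}\label{eq:equiv}
\|f\|/2\leq\mu\|u\|\leq\|f\|.
\end{equation}
Let $K(\varepsilon,N)$ be the smallest $K\geq1$ with $\sigma_K(u)\leq\varepsilon\|u\|$ for all $f\in\F_N(\rho)$. In this section, $|\alpha|$ denotes the order of a multi-index $\alpha$.

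\begin{lemma}\label{lem:walk}
Let $1\leq M\leq N/3$, $K,J\geq1$, and $s>0$. If at least $K+J$ of the numbers
\[
s_\alpha=\frac23\Big(\frac\rho{24M}\Big)^{|\alpha|}\,\frac{|\alpha|!}{\alpha!},\qquad\alpha\in\mathbb N_0^M,
\]
are greater than $s$, there is an $f\in\F_N(\rho)$ with $\sigma_K(u)>s\sqrt J\,\|u\|$.
\end{lemma}

\begin{proof}
Choose $M$ disjoint triples of particles and two different edges $e_j$ and $e_j'$ within the $j$th triple. Let $q$ be an even number that exceeds all components of the $K+J$ multi-indices in question. We assign to $e_j$ and $e_j'$ the frequencies
\[
(r\cos\theta_j,\,r\sin\theta_j,\,\pm h)\quad\text{and}\quad(r\cos\theta_j',\,r\sin\theta_j',\,0),
\]
where the angles run through the multiples of $2\pi/q$, and to all other edges the frequency zero. The numbers $r,h>0$ are fixed by $Mr^2=\rho\mu/16$ and $M(2r^2+h^2)=\mu/4$. Thus $|\omega|^2=\mu/4$ on $\Omega$.

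The two edges in a triple have one common vertex. If their frequencies are $a$ and $b$, they contribute $2|a|^2+2|b|^2\pm2a\cdot b$ to $|T^t\omega|^2$. Shifting $\theta_j'$ by $\pi$ if necessary, we can assume that the sign is negative. Then
\[
|T^t\omega|^2=\frac\mu2-\frac{\rho\mu}8\,c(\theta-\theta'),\qquad c(\theta)=\frac1{2M}\sum_{j=1}^M\big(\ee^{\ii\theta_j}+\ee^{-\ii\theta_j}\big).
\]
Both inequalities \eqref{eq:sector} hold strictly on $\Omega$ and thus also nearby. For small $\eta$, the function from Theorem~\ref{thm:transfer} therefore belongs to $\F_N(\rho)$.

Let the edges $e_j$ index the rows and the edges $e_j'$ the columns. The signs of $h$ only repeat each row $2^M$ times, which the normalization in \eqref{eq:G} compensates. Hence $G$ has the singular values of the convolution matrix
\[
q^{-M}\varphi(\theta-\theta'),\qquad\varphi(\theta)=\frac23\sum_{k=0}^\infty\Big(\frac\rho{12}\,c(\theta)\Big)^k.
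\]
These are the moduli of the discrete Fourier coefficients of $\varphi$. All powers of $c$ have nonnegative coefficients, and the term $k=|\alpha|$ alone contributes at least $s_\alpha$ to that of $\ee^{\ii\alpha\cdot\theta}$. So at least $K+J$ singular values exceed $s$. The assertion follows from \eqref{eq:EY}, \eqref{eq:transfer}, and \eqref{eq:equiv}.
\end{proof}

\begin{theorem}\label{thm:high}
Let $0<\rho\leq1$. There are positive constants $\varepsilon_0$, $c_1$, and $c_2$, depending only on $\rho$, such that for $N\geq3$ and $0<\varepsilon\leq\varepsilon_0$
\begin{equation}\label{eq:law}
c_1N\ln\Big(1+\frac{\ln(1/\varepsilon)}N\Big)\leq\ln K(\varepsilon,N)\leq c_2N\ln\Big(1+\frac{\ln(1/\varepsilon)}N\Big).
\end{equation}
For every $\delta>0$ there are, moreover, positive constants $c_3$ and $c_4$, depending only on $\rho$ and $\delta$, such that for these $N$ and $\varepsilon$
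\begin{equation}\label{eq:exponent}
c_3\,\varepsilon^{-2+\delta}\leq K(\varepsilon,N)\leq5\,\varepsilon^{-2}\qquad\text{if }N\geq c_4\ln(1/\varepsilon).
\end{equation}
The upper estimate in \eqref{eq:exponent} holds without the last condition.
\end{theorem}

\begin{proof}
Set $\vartheta=\rho/66$, which is less than $\rho/(24\ee)$, and let $\varepsilon_0=2\vartheta^2/3$ and $t=\ln(1/\varepsilon)\geq1$.

By Theorem~\ref{thm:upper} and \eqref{eq:equiv}, $K(\varepsilon,N)\leq\lceil4\varepsilon^{-2}\rceil\leq5\varepsilon^{-2}$. For $t\leq N$ this gives the upper estimate in \eqref{eq:law}, since then $t\ln2\leq N\ln(1+t/N)$. For $t>N$ it follows from Lemma~\ref{lem:band} with $k=\lceil t\rceil$ and from $\binom{m+2k}m\leq(\ee(1+2k/m))^m$.

For the lower estimate in \eqref{eq:law}, let $L$ be the largest integer with $2\vartheta^L/3\geq\varepsilon$. Then $L\geq2$ and $L\geq t/(2\ln(1/\vartheta))$. Set
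\[
M=\min\big(\lfloor N/3\rfloor,\lfloor L/2\rfloor\big),\qquad\ell=\lfloor L/M\rfloor\geq2.
\]
The $\ell^M$ multi-indices with components less than $\ell$ satisfy $|\alpha|\leq\ell M$ and $\alpha!\leq\ell^{|\alpha|}$, and therefore
\[
\frac{|\alpha|!}{M^{|\alpha|}\,\alpha!}\geq\frac{|\alpha|!}{(\ell M)^{|\alpha|}}\geq\frac{(\ell M)!}{(\ell M)^{\ell M}}\geq\ee^{-\ell M}.
\]
For them, $s_\alpha>2\vartheta^{\ell M}/3\geq\varepsilon$. Lemma~\ref{lem:walk} with $J=1$ yields $K(\varepsilon,N)\geq\ell^M$. As $\ell^2\geq\ell+2>1+L/M$, it follows that
\[
\ln K(\varepsilon,N)\geq\frac M2\ln\Big(1+\frac LM\Big).
\]
If $M=\lfloor L/2\rfloor$, this is at least a constant multiple of $t\geq N\ln(1+t/N)$. Otherwise $N/5\leq M\leq N$, and one uses $\ln(1+ax)\geq a\ln(1+x)$ for $0\leq a\leq1$.

For the lower estimate in \eqref{eq:exponent}, fix an even number $\ell$ so large that $Q=\sqrt\ell/\vartheta$ satisfies $\ln\ell/\ln Q\geq2-\delta$. Let $k$ be the largest integer with $Q^{-k}\geq3\varepsilon$. Then $0\leq k\leq t$, and $M=k\ell\leq N/3$ if $N\geq3\ell t$. If $k\geq1$, divide the $M$ components into $k$ groups of $\ell$ and consider the $\ell^k$ multi-indices that have a single one in each group and vanish otherwise. Because $k!\geq(k/\ee)^k$, they satisfy $s_\alpha>\frac23(\vartheta/\ell)^k$. Lemma~\ref{lem:walk} with $K=J=\ell^k/2$ gives a relative error greater than $Q^{-k}/3\geq\varepsilon$. Hence
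\[
K(\varepsilon,N)\geq\frac{\ell^k}2\geq\frac1{2\ell}\,(3\varepsilon)^{-\ln\ell/\ln Q},
\]
which is trivially true for $k=0$ as well. This proves \eqref{eq:exponent} with $c_4=3\ell$.
\end{proof}

Up to the constants, the theorem also holds in the energy norm $(\|\nabla u\|^2+\mu\|u\|^2)^{1/2}$. This norm dominates $\sqrt\mu\,\|\cdot\|$, is at most $\sqrt{2\mu}\,\|u\|$ for the solutions in question, and can replace the $L_2$-norm in both constructions by translates from section~2.

Modern tensor methods use hierarchical formats \cite{Hackbusch}, which can be far more economical than sums of products. Fix a binary tree whose leaves are the edges $e\in E$. Each node other than the root splits $E$ into the leaves below it and the rest. The traces of the tensors of hierarchical rank at most $K$ are the functions of type $C$, where $C$ is a core of size $K$ that has matrix rank at most $K$ for all these splittings.

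\begin{theorem}\label{thm:tree}
Let $N\geq60$ and let a binary tree with leaves $E$ be given. Theorem~\ref{thm:high} remains true, with constants independent of the tree, if $K(\varepsilon,N)$ denotes the hierarchical rank needed for the relative error $\varepsilon$ on $\F_N(\rho)$.
\end{theorem}

\begin{proof}
The upper estimates carry over because the diagonal core is admissible. Descending from the root always into the larger branch, one finds a splitting of $E$ into two classes of at most $2|E|/3$ edges each. Choose a maximal family of $M_0$ disjoint triples of particles each of which contains edges of both classes. All edges between the remaining $N'=N-3M_0$ particles lie in one class. Thus $N'(N'-1)\leq\frac23N(N+1)$, so that $N'\leq1+\sqrt{2/3}\,(N+1)$. For $N\geq60$ this implies $M_0\geq N/20$.

For $M\leq N/20$, the edges $e_j$ in the proof of Lemma~\ref{lem:walk} can therefore be taken from one class and the $e_j'$ from the other. Then \eqref{eq:EY} holds for all admissible cores, and the function from Theorem~\ref{thm:transfer} serves for all of them at once. The proof of Theorem~\ref{thm:high} goes through with $N/20$ in place of $N/3$ and correspondingly changed constants.
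\end{proof}

\section{The situation for ground states}\label{sec:ground}

The bound in Theorem~\ref{thm:upper} depends neither on the potential nor on the number of particles. For the eigenvalue problem, the long-term aim behind \cite{Y22}, no such bound exists. The particles are distinguishable here, and the potentials are constructed for the purpose.

\begin{theorem}\label{thm:ground}
There is an absolute constant $0<\gamma<1$ with the following property. For every $N\geq3$ there is a potential \eqref{eq:pot} with smooth, nonnegative $V_e$ such that $-\Delta+V$ has compact resolvent and its normalized ground state $\Psi$ satisfies
\begin{equation}\label{eq:ground}
\sigma_K(\Psi)^2\geq1-2K\gamma^{\lfloor N/3\rfloor}\quad\text{for all }K\geq1.
\end{equation}
\end{theorem}

\begin{proof}
We begin with three particles and a Born--Oppenheimer limit. For $\theta=(\theta_1,\theta_3)$, the oscillator
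\[
h_\theta=-\Delta_s+(s_1-s_2-\theta_1)^2+s_2^2+(s_3-s_2-\theta_3)^2
\]
on $\R^3$ has the normalized ground state $\chi_\theta(s)=\chi(s_1-\theta_1,s_2,s_3-\theta_3)$. Its energy $E_0$ and the spectral gap do not depend on $\theta$. Here $\chi$ is a multiple of $\exp(-s\cdot Bs/2)$, where $B$ is the positive square root of the matrix of the potential for $\theta=0$. We have $B_{13}\neq0$. Otherwise $0=(B^2)_{13}=B_{12}B_{23}$, and since $B_{12}=B_{23}$ by symmetry, $B$ and $B^2$ would be diagonal.

Write $x_i=(\varepsilon s_i,Y_i)$ with $Y_i=(y_i,y_i')\in\R^2$. This scaling preserves pair products and relative errors, so we can work in the variables $s$ and $Y$. For a real, smooth function $\vartheta$ with compact support, let
\[
\theta_1=\vartheta(y_1-y_2),\qquad\theta_3=\vartheta(y_3'-y_2').
\]
As $\theta_1$ and $\theta_3$ depend on different coordinates, the Born--Huang correction
\[
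U(Y)=\int|\nabla_Y\chi_{\theta(Y)}(s)|^2\dd s=2\|\partial_1\chi\|^2\,\vartheta'(y_1-y_2)^2+2\|\partial_3\chi\|^2\,\vartheta'(y_3'-y_2')^2
\]
is a sum of bounded pair potentials. Up to an additive constant,
\[
H_\varepsilon=\varepsilon^{-2}\big(h_{\theta(Y)}-E_0\big)-\Delta_Y+\tfrac14|Y|^2-U(Y)
\]
is thus, in the variables $x$, an operator of the required kind. The energy of a function $\chi_{\theta(Y)}(s)\varphi(Y)$ equals that of $\varphi$ for $-\Delta_Y+|Y|^2/4$. For normalized $\varphi$, its minimum is $3$, and the only nonnegative minimizer is the square root $W$ of the standard normal density on $\R^6$.

The positive, normalized ground states $w_\varepsilon$ of $H_\varepsilon$ therefore have energy at most $3$. For $\varepsilon\leq1$ we have $H_\varepsilon\geq H_1$, and the potential of $H_1$ tends to infinity, so the $w_\varepsilon$ form a precompact set in $L_2$. Their expectation of $h_\theta-E_0$ is $O(\varepsilon^2)$. Because of the gap, every limit point for $\varepsilon\to0$ has the form $\chi_{\theta(Y)}\varphi$. By the lower semicontinuity of the form of $H_1$, its energy is at most $3$. Hence $w_\varepsilon$ tends to $\chi_{\theta(Y)}W$. Approximating $\vartheta$ boundedly almost everywhere, one sees that $\chi_{\theta(Y)}W$ is an $L_2$-limit of ground states also for
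\[
\vartheta(y)=\operatorname{sign}\cos(\beta y^2).
\]
The box norm of this $\vartheta(y_1-y_2)$ with respect to the standard normal distribution tends to zero as $\beta$ goes to infinity. Indeed, approximate $\operatorname{sign}\cos$ in the quadratic mean by a trigonometric polynomial without constant term. Lemma~\ref{lem:chirp} applies to its terms. The remainder is controlled by \eqref{eq:box}, since $\beta(y_1-y_2)^2$ becomes uniformly distributed modulo $2\pi$ by the Riemann--Lebesgue lemma.

Now take $M=\lfloor N/3\rfloor$ noninteracting copies of this system. Put any remaining particles into harmonic traps whose ground states have standard normal densities in $s_i$ and $Y_i$. The limit state is $\Psi_0=\Phi_s(\theta)W(Y)$, where now $s\in\R^N$, $W^2$ is the standard normal density on $\R^{2N}$, and $\theta=\theta(Y)$ collects $2M$ signs $\theta_e$, each belonging to one edge. Expand
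\[
\Phi_s(\theta)=\sum_{\omega\in\{0,1\}^{2M}}G_s(\omega)\prod_e\theta_e^{\,\omega_e}.
\]
Then $\int\|G_s\|^2\dd s=1$. Let the first edge of each triple index the rows and the second the columns. Up to the scalar factor from the remaining particles, $G_s$ is a Kronecker product of $M$ matrices, each orthogonally equivalent to a matrix $\frac12(\chi_\theta(s))_{\theta_1,\theta_3=\pm1}$ in the variables of one triple. That matrix is invertible because $B_{13}\neq0$, so its spectral norm is strictly less than its Frobenius norm. The integral $\gamma$ of its squared spectral norm over $\R^3$ is therefore less than one, and the squared spectral norm of $G_s$ has the integral $\gamma^M$.

For fixed $s$, apply Theorem~\ref{thm:decouple} with $z_i=Y_i$, a one-point space $Z_0$, and the diagonal core. On the $2M$ distinguished edges take $b_{e,0}=1$ and $b_{e,1}=\theta_e$, and on the others only the function $1$. If $v$ is a sum of $K$ pair products, $v(s,\cdot)/W$ is an admissible approximation. Integration over $s$ and \eqref{eq:EY} give
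\[
\|\Psi_0-v\|^2\geq1-K\gamma^M-\eta-A\,\Theta.
\]
Only the finitely many $K\leq\gamma^{-M}$ matter in \eqref{eq:ground}. Choose first $\eta$ and then $\beta$ such that $\eta+A\,\Theta\leq\gamma^M/2$ for all of them. Every ground state sufficiently close to $\Psi_0$ then satisfies \eqref{eq:ground}.
\end{proof}

\end{document}
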